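# MEMORY IN THE MOVES: A DEPTH–ACCURACY LAW FOR BLACK-BOX IN-CONTEXT GAME PLAYING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

General constructions of Transformers that run a learning algorithm from actions and rewards alone use depth proportional to the horizon $T$. We show that this cost can be avoided on the trajectories the Transformer itself plays, because it can store the algorithm's memory in small biases of its mixed actions. Consider any algorithm with $m$ bits of memory whose mixed action moves by at most $\eta$ per round of a matrix game, and count one update as one layer. For $\epsilon>\eta/2$, a Transformer with $O((m+\log T)/(2\epsilon-\eta)^2)$ layers stays within total variation $\epsilon$ of the algorithm in every round with high probability, even against an opponent who knows its weights.

We prove a matching lower bound for two actions and Transformers of size at most $2^{m/40}$ that are given the update as a gate. For $\log T\lesssim m\le T$, $1/T\le\epsilon\le1/100$ and $\eta\ge1/T$, the worst-case depth in this model is $\Theta(\min\{T,\,m/(2\epsilon-\eta)_+^2\})$. Secret random positional encodings remove the threshold at $\eta/2$. With them, maximum-likelihood pre-training transfers last-iterate guarantees of finite-memory algorithms in (Markov) zero-sum games to ordinary Transformers. For fixed accuracy, memory and update cost, the depth and the number of training trajectories are polylogarithmic in $T$.

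## 1 INTRODUCTION

In in-context reinforcement learning, a frozen Transformer improves at a new task by reading its own interaction history (Laskin et al., 2023). A leading explanation is that the forward pass executes a learning algorithm, and theory supports it by constructing weights that do so (Lin et al., 2024).

Shi et al. (2024) brought this approach to zero-sum games by realizing V-learning. *Provable Strategic In-Context Learning of Transformers*, cited below as [PS], asks for game playing with no mechanism outside the architecture. It gives a construction for online mirror descent (OMD) and argues from the size of that construction that accuracy must be traded against capacity. It gives no lower bound.

Both constructions have depth linear in the number of rounds $T$, as does the recent general construction of Wu et al. (2026). The cause is the same in each case. A learning algorithm carries memory between rounds, while the context contains only actions and observations. Each forward pass therefore rebuilds the memory from the first round. A scratchpad would avoid this, but it is an external mechanism. We ask:

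**How deep must a Transformer be to run a given learning algorithm, when its only outputs are its moves?**

We answer this for general-purpose constructions, which use the update rule as a building block. Let the algorithm have $m$ bits of memory, and count one update as one layer.

1. **Linear depth is unnecessary.** Suppose the algorithm's mixed action moves by at most $\eta$ per round of a matrix game. For accuracy $\epsilon>\eta/2$ on the Transformer's own trajectory, depth $O((m+\log T)/(2\epsilon-\eta)^2)$ suffices with high probability against every opponent. If the positional encoding contains random bits hidden from the opponent, depth $O((m+\log T)/\epsilon^2)$ suffices for every $\eta$, also in Markov games.

2. **Both bounds are optimal in the worst case.** We prove matching lower bounds, capped at $T$, for two actions and Transformers of size at most $2^{m/40}$ with update gates, in the parameter range of Corollary 4.1. For $\epsilon\le\eta/2$, an opponent who knows the weights can erase everything written in the moves and force depth $\Omega(T)$.

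3. **Playing can be easier than predicting.** In the same model, some algorithm needs depth $\Omega(T)$ to be predicted on its own trajectories, although depth $O(m/\epsilon^2)$ suffices to play it against the same opponent.

4. **Long horizons are cheap to pre-train.** With secret positional bits and suitably generated data, exact maximum likelihood gives ordinary Transformers the last-iterate guarantee of any pair of finite-memory algorithms, up to $O(\epsilon)$ for a fixed discount factor. The guarantee must hold on a class of games closed under action noise. Beyond the memory and update cost, $T$ enters the depth and the number of trajectories only through logarithms.

## 2 RELATED WORKS

**Provable In-context Learning** The closest results are those of Shi et al. (2024), [PS] and Wu et al. (2026). Their guarantees cover all histories. Ours cover the histories that arise in play, and Theorem 4.3(c) shows that this change is needed in our model. Special structure can reduce depth: Wu et al. obtain constant depth for additive updates. Liu et al. (2023) simulate any automaton in depth $O(\log T)$, with width polynomial in the number of states, which here is $2^m$. Chain of thought (Merrill & Sabharwal, 2024) and latent context tokens (Anand et al., 2026) supply explicit memory. Schneider & Vodrahalli (2024) and Mohri et al. (2026) study regret with a bounded window of observations.

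**Memory Hidden in Outputs** Using one's own moves as memory is an old idea in repeated games with bounded recall (Lehrer, 1988; Barlo et al., 2009). For language models it is studied as steganographic reasoning (Schulz et al., 2026). Our secret-key signal is an unbiased watermark with a payload, in the spirit of Kuditipudi et al. (2024) and Zamir (2024). He et al. (2026) relate a reasoner's advantage over shallow computation to a total variation distance between chains of thought. Our contribution is the rate at which accuracy buys depth, together with its threshold against an informed opponent.

The lower bound uses two tools from cryptography: sequential hash chains (Mahmoody et al., 2013) and repetition to remove advice (Chung et al., 2020). Its jamming step resembles symmetrization of arbitrarily varying channels (Csiszár & Narayan, 1988).

**Learning in (Markov) Zero-sum Games** Uncoupled last-iterate rates under bandit feedback are given by Cai et al. (2023), Fiegel et al. (2026) and Zhang (2026). Our pre-training theorem takes such a rate, for a finite-precision implementation, as an input. Its statistical step follows the trajectory-level analysis of Foster et al. (2024).

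## 3 PRELIMINARY

### 3.1 TWO-PLAYER (MARKOV) ZERO-SUM GAME

A game $G$ has $S$ states, a fixed initial state, between $2$ and $A$ actions per player, random rewards in $[0,1]$ and a discount factor $\gamma<1$. A matrix game has $S=1$ and $\gamma=0$. A policy $x$ assigns a mixed action $x(s)$ to each state. With $V^s_{x,y}$ the discounted value, put

$$\mathrm{Gap}_G(x,y)=\max_{s,x',y'}\big(V^s_{x',y}-V^s_{x,y'}\big),\qquad \|x-x'\|=\max_s \mathrm{TV}\big(x(s),x'(s)\big).$$

The performance difference identity gives

$$|V^s_{x,y}-V^s_{x',y'}|\le(1-\gamma)^{-2}\big(\|x-x'\|+\|y-y'\|\big).\tag{1}$$

**Bandit Feedback and Opponents** In round $t$ a player takes action $a_t$ and observes $o_t=(r_t,s_{t+1})$. Its trajectory is $D_t=(a_1,o_1,\dots,a_t,o_t)$. An *opponent* is any randomized rule, with private memory, that produces $o_t$ from $(D_{t-1},a_t)$. It stands for the other player together with the game. It is *oblivious* if it ignores the actions.

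When $S=1$, every opponent can be realized by the min player of one matrix game. Take as columns all maps $b$ from actions to observations, and let the payoff encode $(a,b(a))$ injectively.

### 3.2 IN-CONTEXT LEARNING

**Definition 3.1 (Learner)** *An $m$-bit learner has memory $w_t\in\{0,1\}^m$, a fixed initial memory $w_1$ and an update $w_{t+1}=U(t,w_t,a_t,o_t)$. Observations have at most $m$ bits. Designated bits of $w_t$ hold the current policy $x_t$ as a table of binary fractions. The learner has speed at most $\eta$ if, on every trajectory, $\mathrm{TV}(x_t(s),x_{t'}(s))\le\eta$ whenever $t<t'$ are consecutive visits to a state $s$.*

For example, tabular OMD with $O(\log T)$-bit numbers has $m=O(SA\log T)$, and its step size controls its speed.

**Definition 3.2 (Tracking)** *Let a model play against an opponent, drawing $a_t$ from $\hat x_t(s_t)$. Let $x_t$ be the learner's policy on the resulting trajectory $D_{t-1}$. The model $(\epsilon,\delta)$-tracks the learner if, with probability at least $1-\delta$, we have $\|\hat x_t-x_t\|\le\epsilon$ for all $t\le T$.*

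Accuracy is required in every round, as it is for last-iterate convergence. In particular, the model cannot set rounds aside as a scratchpad.

### 3.3 ALGORITHMS INDUCED BY TRANSFORMERS

**Embedding** Token $t$ holds the bits of $(a_{t-1},o_{t-1})$ and of a query state $s$, which equals $s_t$ during play. Its positional encoding holds $(1,t,t^2,t^3)$ and the bits of $t$. All other coordinates are zero. A *keyed* Transformer also has independent uniform bits in each positional encoding. These bits are drawn once and then frozen.

**Transformer Components** We use the masked attention and MLP layers of [PS]. With $\sigma$ the ReLU, they are

$$h_t\mapsto h_t+\sum_{u}\frac1t\sum_{j\le t}\sigma\!\Big(\frac{\langle K_uh_t,Q_uh_j\rangle}{\sqrt d}\Big)V_uh_j,\qquad h_t\mapsto h_t+W_1\sigma(W_2h_t).$$

The output $\hat x_t(s)$ is the softmax of a linear function of the last token.

**Definition 3.3 ($U$-Transformer)** *A $U$-Transformer may also contain $U$-gates in each layer. A gate reads bits from designated coordinates of each token, by thresholding, and writes the value of $U$ to other coordinates. The size is the number of bits that describe the weights, gates and positional encodings.*

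If $U$ has a Boolean circuit of depth $L_U$, replacing the gates by MLP layers gives an ordinary Transformer and multiplies the depth by $O(L_U)$. Stacking copies of a one-step block is a construction of this kind.

## 4 MAIN RESULTS

### 4.1 REALIZING LEARNERS WITH SHALLOW TRANSFORMERS

Divide time into blocks, and call the learner's memory at the start of a block its *checkpoint*. During each block the Transformer transmits an error-correcting encoding of the checkpoint to its later self. The block is divided into cells, one for each code bit.

---

**Algorithm 1** Forward pass in round $t$ of block $i$, at query state $s$

1. If $i=0$, start from $w_1$. Otherwise, read one bit from the actions in each cell of block $i-1$, and decode the checkpoint of that block.
2. Replay $U$ on the recorded rounds from that point. This yields the checkpoint of block $i$ and the policy $x_t$.
3. Encode the checkpoint of block $i$. Let $\beta\in\{\pm1\}$ be the code bit of the current cell.
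4. Output $x_t(s)$ with a small perturbation that signals $\beta$.

---

The difficulty is line 1. The reader must detect a perturbation of $x_t$ without knowing $x_t$, and the opponent influences $x_t$. Our first solution alternates the sign of the perturbation, so that a slowly moving policy nearly cancels.

**Theorem 4.1** *Take an $m$-bit learner of speed at most $\eta$. Let $\epsilon,\delta\in(0,1)$ and suppose $g=2\epsilon-\eta>0$. There is a $U$-Transformer with*

$$L=O\Big(\big(m+\log(T/\delta)\big)\big(g^{-2}+Sg^{-1}\big)\Big)$$

*layers that $(\epsilon,\delta)$-tracks the learner against every opponent. It has no key and reads only the last $O(L)$ tokens. Its weights and gates take $\mathrm{poly}(L)$ bits.*

Our second solution uses random signs, which cancel any policy.

**Theorem 4.2** *Take any $m$-bit learner and $\epsilon,\delta\in(0,1)$. There is a keyed $U$-Transformer with one key bit per position and*

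$$L=O\big((m+\log(T/\delta))/\epsilon^2\big)$$

*layers that $(\epsilon,\delta)$-tracks the learner against every opponent who is not given the key. The probability includes the draw of the key. The Transformer reads only the last $O(L)$ tokens, and its weights and gates take $\mathrm{poly}(L)$ bits.*

### 4.2 THE TRADEOFF BETWEEN DEPTH AND ACCURACY

Below, $c$ and $C$ are positive absolute constants, and $m/0=\infty$.

**Theorem 4.3** *Let $A=2$, $S=1$, $T\ge10$, $m\ge40\log_2T$ and $0<\epsilon\le1/100$. Consider $U$-Transformers with $L$ layers and size at most $2^{m/40}$.*

*(a) For every $\eta\ge1/T$ there is an $m$-bit learner of speed at most $\eta$ such that $(\epsilon,1/4)$-tracking it against every opponent requires*

$$L\ge c\min\{T,\ m/(2\epsilon-\eta)_+^2\}.$$

*(b) There are an $m$-bit learner of speed at most $1/T$ and an oblivious opponent for which $(\epsilon,1/4)$-tracking requires $L\ge c\min\{T,m/\epsilon^2\}$, even with a key.*

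*(c) There are an $m$-bit learner and an oblivious opponent with the following property. When the actions are drawn from the learner, achieving $\max_t\|\hat x_t-x_t\|\le\epsilon$ with probability $3/4$ requires $L\ge cT$, even with a key.*

The weights may depend on the learner in any way. The theorem therefore covers every training method and every way of encoding memory.

**Corollary 4.1** *Let $A=2$, $S=1$, $C\log T\le m\le T$, $1/T\le\epsilon\le1/100$ and $\eta\ge1/T$. Let $L^*$ be the least depth at which every $m$-bit learner of speed at most $\eta$ is $(\epsilon,1/4)$-tracked against all opponents by some $U$-Transformer of size at most $2^{m/40}$. Then*

$$L^*=\Theta\Big(\min\Big\{T,\ \frac{m}{(2\epsilon-\eta)_+^2}\Big\}\Big).$$

**Remark 4.1** *Theorem 4.2 applies to the learner and opponent in part (c). So an architecture can be too shallow to fit a teacher's demonstrations and still imitate that teacher accurately on its own trajectories.*

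The bound on the number of tokens read is optimal without any gate model.

**Proposition 4.1** *Let $A=2$, $S=1$, $m\ge16$, $T\ge2m$ and $\epsilon\le1/4$. There are an explicit $m$-bit learner and an oblivious opponent with the following property. If a model's output depends only on $t$, a random key and the last $W$ rounds, then $(\epsilon,1/4)$-tracking requires $W\ge c\min\{T,m/\epsilon^2\}$.*

### 4.3 IN-CONTEXT LEARNING CAPABILITY IN (MARKOV) ZERO-SUM GAMES

Part (c) warns against pre-training a shallow model on a learner's raw trajectories. We instead generate the data with a context algorithm that writes checkpoints.

Each player draws its own key. We collect $n$ self-play trajectories in games drawn independently from a prior $\Lambda$. As in Shi et al. (2024), each round is labelled with an independently sampled action at every state; the label at $s_t$ is the action played. Each player maximizes the likelihood of its own labels over a class $\Theta_x$ or $\Theta_y$, with its key frozen.

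A class of games is *closed under trembles* if it is preserved when each player's action is replaced, with a fixed probability, by a uniform action from $\{1,2\}$. The class of all matrix games has this property. So does the class of Markov games with a given bound on hitting times under all stationary policies, which is the class used in [PS].

**Theorem 4.4** *Let $\mathcal G$ be closed under trembles. Suppose two $m$-bit learners satisfy $\mathbb E\,\mathrm{Gap}_G(x_t,y_t)\le\phi(t)$ in self-play for all $G\in\mathcal G$ and $t\le T$. Suppose their updates have circuits of depth $L_U$ and size $\Sigma_U$.*

*For every $\epsilon\in(0,1)$ and $n\ge2$ there are context algorithms and classes $\Theta_x,\Theta_y$ as follows. Each class consists of all ordinary keyed Transformers of one shape and bit precision, with depth $\tilde O(mL_U/\epsilon^2)$, with $\tilde O(1)$ key bits per position, and with*

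$$\log(|\Theta_x||\Theta_y|)\le\mathrm{poly}\big(m,\Sigma_U,1/\epsilon,\log(nT)\big).$$

*For every prior $\Lambda$ on $\mathcal G$ and every $t\le T$, the pre-trained Transformers satisfy, in self-play,*

$$\mathbb E\,\mathrm{Gap}_G(\hat x_t,\hat y_t)\le\phi(t)+\frac{C}{(1-\gamma)^2}\left(\epsilon+\sqrt{\frac{\log(|\Theta_x||\Theta_y|)}{n}}\right).$$

*The expectation is over the keys, the data, $G\sim\Lambda$ and the play. The notation $\tilde O$ hides powers of $\log(mnT/\epsilon)$.*

**Corollary 4.2** *For matrix games with $O(\log T)$-bit rewards, take the learners to be a regularized squared-norm OMD. Ordinary keyed Transformers of depth $\tilde O(A/\epsilon^2)$, pre-trained on $\mathrm{poly}(A,1/\epsilon,\log T)$ trajectories, have expected gap $O(\epsilon)$ in every round $t$ with $A^3/\epsilon^5\le t\le T$.*

## 5 CONCLUSION

A Transformer's moves can serve as its memory. For black-box constructions with two actions, we determined how much depth this saves and when an informed opponent can prevent the saving. The depth lower bounds use artificial learners and do not exclude shallower constructions for a particular algorithm such as OMD. We also leave open whether gradient-based training finds these encodings.

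## A PROOF OF THEOREM 4.1

We use two published facts.

- **Codes** (Spielman, 1996). There is a constant $\alpha>0$ such that, for every $k$, some binary code with $k$ message bits and length $N=\Theta(k)$ corrects any $\alpha N$ errors. Its encoder and decoder are circuits of depth $O(\log N)$ and size $O(N\log N)$.
- **Arithmetic** (see Reif, 1986). Arithmetic and logarithms on $b$-bit numbers, to $b$ bits of precision, have circuits of size $\mathrm{poly}(b)$ and depth $\mathrm{polylog}(b)$.

**Lemma A.1** *Suppose a circuit of depth $L_0$, with Boolean gates and $U$-gates, computes binary expansions of the logits from the bits of the last $W$ tokens. Then a $U$-Transformer with $L_0+1$ layers computes the same logits. The description of its weights and gates is polynomial in $W$, $m$, $\log T$ and the circuit size.*

**Proof:** For $1\le u<W$, give head $u$ of the first layer the score

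$$t\big(1-(t-u-j)^2\big)=t\big(1-(t-u)^2\big)+2t(t-u)\,j-t\,j^2 .$$

This is bilinear in the two positional encodings. The weights are integers if $d$ is a perfect square. The ReLU of the score is $t\,\mathbb I\{j=t-u\}$, so the head copies token $t-u$ into fresh coordinates, or leaves zeros if that token does not exist.

Give every wire its own coordinate, and evaluate one level of the circuit per layer. For Boolean gates use $p\wedge p'=\sigma(p+p'-1)$ and $\neg p=\sigma(1-p)$. Each logit is an affine function of its bits. $\square$

**Proof of Theorem 4.1.**

**Step 1 (Blocks).** Pad the memory to $k=m+\lceil2\alpha^{-2}\ln(2T/\delta)\rceil$ bits, and take a code of length $N\ge k$ as above. A block has $N$ cells of $\ell$ rounds each, so its length is $W=N\ell$.

Suppose each cell of a block is misread with probability at most $\alpha/2$, conditionally on everything before that cell. By the Azuma–Hoeffding inequality, the block is decoded incorrectly with probability at most

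$$e^{-\alpha^2N/2}\le\delta/(2T).\tag{2}$$

**Step 2 (Writing).** Let $\chi_t=+1$ if round $t$ is an odd-numbered visit to its state within the current cell, and let $\chi_t=-1$ otherwise. Put $\zeta=g/16$ and $\epsilon'=\epsilon-\zeta$.

To signal $\beta$, move mass between action $1$ and the other actions so that the probability of action $1$ changes by $\beta\chi_t\epsilon'$, truncated to $[0,1]$. Call the result $p_t$. Compute the logits $\ln(p_{t,a}+\zeta/(4A))$ within $\zeta/8$. Their softmax is within total variation $\zeta$ of $p_t$, and hence within $\epsilon$ of $x_t(s)$. This holds at every query state.

**Step 3 (Reading).** The bit read from a cell is the sign of $Z=\sum_t\chi_t\mathbb I\{a_t=1\}$.

Pair the visits to each state in order. At most $S$ visits remain unpaired. Let $p,p'$ be the learner's probabilities of action $1$ in a pair, so that $|p-p'|\le\eta$. For $\beta=+1$,

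$$\min\{1,p+\epsilon'\}-\max\{0,p'-\epsilon'\}\ \ge\ \min\{\epsilon',\,2\epsilon'-\eta\}\ \ge\ 7g/16,$$

where we used $\epsilon\ge g/2$. The case $\beta=-1$ is symmetric. After numerical error the margin is still at least $g/4$.

Let $\hat p_t$ be the Transformer's probability of action $1$. If $\ell\ge20S/g$, then on every trajectory

$$\beta\sum_t\chi_t\hat p_t\ \ge\ \frac g4\cdot\frac{\ell-S}{2}-S\ \ge\ \frac{g\ell}{16}.$$

The terms $\chi_t(\mathbb I\{a_t=1\}-\hat p_t)$ are martingale differences. So the cell is misread with conditional probability at most $e^{-g^2\ell/128}$. Some $\ell=O(g^{-2}+Sg^{-1})$ makes this at most $\alpha/2$.

**Step 4 (Induction).** If $i=0$, or if block $i-1$ is decoded correctly, Algorithm 1 computes the true memory throughout block $i$. Steps 2 and 3 then apply to block $i$. By (2), the first decoding failure occurs in any given block with probability at most $\delta/(2T)$. A union bound proves tracking.

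**Step 5 (Size).** Algorithm 1 reads at most $2W$ tokens and makes at most $2W$ sequential calls to $U$. Build one circuit for each position within a block, with separate copies for block $0$, and select the output using the bits of $t$. Counting, coding, selection and arithmetic have size $\mathrm{poly}(W)$ and depth $O(W)$. Lemma A.1 finishes the proof. $\square$

## B PROOF OF THEOREM 4.2

Keep Steps 1 and 5 above, and let $\xi_t\in\{\pm1\}$ be the key bit at position $t$. Define the *marked learner* as follows. It keeps the true memory and checkpoint. With probability $1-\epsilon/2$ it plays from $x_t(s_t)$. Otherwise it plays action $1$ if $\beta\xi_t=1$, and action $2$ if $\beta\xi_t=-1$.

Let $\psi(1)=1$, $\psi(2)=-1$ and $\psi=0$ on other actions. The bit $\xi_t$ is independent of the past, which determines $x_t$, $s_t$ and $\beta$. Therefore

$$\mathbb E[\xi_t\psi(a_t)\mid\text{past}]=\beta\epsilon/2 .$$

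Read each cell by the sign of $\sum_t\xi_t\psi(a_t)$. The conditional error probability is at most $e^{-\ell\epsilon^2/8}$, which is at most $\alpha/2$ for some $\ell=O(\epsilon^{-2})$. By (2), all blocks played by the marked learner are decoded correctly with probability at least $1-\delta/2$.

Implement Algorithm 1 with this signal and with numerical error $\zeta=\min\{\epsilon/2,\delta/(2ST)\}$. While decoding is correct, its output is within $\zeta$ of the marked learner's at every state, and hence within $\epsilon$ of $x_t$. Couple the two plays round by round. With probability at least $1-\delta/2-ST\zeta\ge1-\delta$, all blocks are decoded correctly and the plays coincide, even if a label is sampled at every state in every round. $\square$

## C PROOF OF THEOREM 4.3 AND COROLLARY 4.1

Write the actions as $\pm1$, and describe a mixed action by its *bias* $u=\Pr(+1)-\tfrac12$. Total variation distance is then $|u-u'|$.

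Put $\Sigma=\lfloor2^{m/40}\rfloor$. We use only two properties of the architecture. There are fewer than $2^{\Sigma+1}$ Transformers of size at most $\Sigma$. Also, a forward pass makes at most $T\Sigma$ calls to $U$, in $L$ successive *batches*, one per layer.

The next lemma lets the opponent cancel any sufficiently small signal.

**Lemma C.1 (Jamming)** *Let $f$ be uniform on $\{\pm1\}^J$, let $\lambda>0$, and put $\epsilon_0=\lambda(1-2^{1-J})$. Suppose $|u(j,f)-\lambda f(j)|\le\epsilon_0$ for all $j$ and $f$. Then there are distributions $\kappa(\cdot\mid f)$ on $[J]$ such that, for every $j$,*

$$\mathbb E_f\,\kappa(j\mid f)=1/J,\qquad \mathbb E_f\big[\kappa(j\mid f)\,u(j,f)\big]=0.\tag{3}$$

**Proof:** As $\kappa$ varies, the left sides of (3) form a compact convex subset of $\mathbb R^{2J}$. Suppose it misses the target. By separation, there are reals $\alpha_j,\beta_j$ such that every $\kappa$ satisfies

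$$\mathbb E_{f,\;j\sim\kappa(\cdot\mid f)}\big[\alpha_j+\beta_ju(j,f)\big]<\frac1J\sum_j\alpha_j .$$

Let $e_j\in\{\pm1\}$ be a sign of $\beta_j$. Choose $j$ uniformly among the indices with $f(j)=e_j$, and uniformly in $[J]$ if there is none. By symmetry $j$ is uniform, and $\Pr(f(j)\ne e_j\mid j)=2^{-J}$. Hence

$$\mathbb E[e_ju(j,f)\mid j]\ge\lambda(1-2^{1-J})-\epsilon_0=0,$$

which contradicts the strict inequality. $\square$

**Proof of part (a).**

**Step 1 (The learner).** Let $g=(2\epsilon-\eta)_+$. Replacing $\eta$ by $\min\{\eta,1/10\}$ does not change $g$, so assume $\eta\le1/10$. Let $\lambda$ be $\eta/2$ rounded down to $\lceil\log_24T\rceil$ binary places. Put

$$k=\lfloor m/2\rfloor,\quad N=\lfloor T/2\rfloor,\quad J=\lceil\log_2T\rceil+1,\quad I=\lfloor\epsilon/\lambda\rfloor+1,$$

and take $\epsilon_0$ from Lemma C.1. Then

$$\eta/4\le\lambda\le\eta/2,\qquad \epsilon<I\lambda\le\epsilon+\lambda,\qquad N+I\le T,\qquad \epsilon-\epsilon_0\le(g+1/T)/2.\tag{4}$$

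The learner is specified by a table

$$H:[N]\times\{0,1\}^k\times\{0,1\}^k\to\{0,1\}^k\times\{\pm1\}^J.$$

It stores its policy and a string $v_t\in\{0,1\}^k$, and it starts with bias $0$ and $v_1=0$. It reads each observation as a pair $(\rho_t,j_t)\in\{0,1\}^k\times[J]$. For $t\le N$ it computes

$$z_t=(t,v_t,\rho_t),\qquad (v_{t+1},f_t)=H(z_t),$$

and uses bias $\lambda f_t(j_t)$ in round $t+1$. We call $z_1,\dots,z_N$ the *chain*. In round $N+i$, for $1\le i\le I$, its bias is $i\lambda f_N(j_N)$. After that the bias stays constant.

The learner fits in $m$ bits and has speed at most $2\lambda\le\eta$. Each call to $U$ queries $H$ at most once, so we regard a forward pass as making $L$ batches of queries to $H$.

**Step 2 (The opponent).** The opponent draws $\rho_1,\dots,\rho_N$ uniformly and computes the chain. It forms a table $H_0$ by resampling the values of $H$ on the chain. Let $H_t$ be $H_0$ with the true values restored at $z_1,\dots,z_t$. Thus $H_N=H$.

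In round $t<N$, after seeing $a_t$, the opponent runs one *trial* for each pair $(j,f)$. The trial is the forward pass for round $t+1$, with last observation $(\rho_t,j)$, using the table $H_t$ with $f_t$ replaced by $f$. Define:

- $u_t(j,f)$, the point nearest to the trial's output within distance $\epsilon_0$ of $\lambda f(j)$;
- $u'_t(j,f)$, the point nearest to that output within distance $\max\{\epsilon,\epsilon_0\}$ of $\lambda f(j)$.

Neither function depends on $f_t$. Let $\kappa_t$ be given by Lemma C.1, as a fixed function of $u_t$. The opponent draws $j_t\sim\kappa_t(\cdot\mid f_t)$. It sets $j_N=1$ and sends a constant observation after round $N$.

One run, including all trials and the computation of the chain, makes at most $q=6T^4\Sigma$ table queries. Put $\nu=6\Sigma+6$. Since $T,\Sigma\le2^{m/40}$ and $m>132$, we have $\nu q\le72\cdot2^{0.15m}\le2^{k/2}$.

**Step 3 (Reduction to one Transformer).** Steps 4–7 prove the following.

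*Claim. Fix a Transformer with $L<c\min\{T,m/g^2\}$. Fix $H$ arbitrarily on a set $X$ of at most $2^{k/2}$ points, and let it be uniform elsewhere. Then tracking succeeds with probability at most $2/3$.*

To deduce (a), let $H$ be uniform and let $p(H)$ be the success probability given $H$. Perform $\nu$ independent runs with the same $H$. Conditioned on earlier runs, $H$ is uniform outside the points already read. The claim gives $\mathbb E\,p(H)^\nu\le(2/3)^\nu$, and so

$$\Pr\big(p(H)\ge3/4\big)\le(8/9)^\nu<2^{-\Sigma-1}.$$

By a union bound, one table $H$ defeats every Transformer of this depth and size.

**Step 4 (Two probability measures).** Draw $H_0$ with the law that $H$ has in the claim. Independently, draw all $\rho_t,v_{t+1},f_t$ uniformly, and define $H_t$ by overwriting $H_0$ at $z_1,\dots,z_t$. The *passes* of the experiment are, in order:

- the pass for round $1$, run with $H_0$;
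- the trials of each round $t<N$, run with $H_t$ modified as in Step 2;
- the passes for rounds $N+1,\dots,N+I$, run with $H_N$.

The index of a pass's table is its *level*. Under both measures $P$ and $Q$, the $j_t$ are drawn as in Step 2. The actions have the following biases.

| Action | Under $P$ | Under $Q$ |
|---|---|---|
| $a_{t+1}$, $1\le t<N$ | $u'_t(j_t,f_t)$ | $u_t(j_t,f_t)$ |
| $a_1$ and $a_{N+1},\dots,a_{N+I}$ | the pass's output, truncated to $\pm(2\epsilon+\lambda)$ | $0$ |

For $|u|\le1/10$, the KL divergence of bias $u'$ from bias $u$ is at most $(u'-u)^2/(1/4-u^2)\le5(u'-u)^2$. By (4), the first row contributes at most $\frac54(Tg^2+1)$ to $\mathrm{KL}(P\|Q)$.

The second row contributes at most $4(I+1)(2\epsilon+\lambda)^2$. If $\eta\le\epsilon$, then $g\ge\epsilon$ and this is at most $25Tg^2$. If $\eta>\epsilon$, then $I\le4$ and it is at most $1$. By the chain rule,

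$$\mathrm{KL}(P\|Q)\le30(Tg^2+1).\tag{5}$$

**Step 5 (Under $P$, success requires following the chain).** Call a query to $z_i$ *premature* if it is made at a level below $i$, or if $i\ge2$ and no earlier batch of any pass has queried $z_{i-1}$. Let $\mathsf{Early}$ be the event that some query is premature.

To bound its probability, draw $\rho_i$ only when level $i$ is reached, and draw $v_i$ only when $z_{i-1}$ is first queried non-prematurely. Until both are drawn, answer queries with first coordinate $i$ from $H_0$. This simulates $P$ up to the first premature query, because $P$ uses the strings $v_i$ only through query answers. A query made before both strings are drawn equals $z_i$ with probability at most $2^{-k}$. Hence $P(\mathsf{Early})\le q2^{-k}\le2^{-k/2}$.

Now compare $P$ with the real run. Except with probability $|X|2^{-k}\le2^{-k/2}$, no point of $X$ has the form $(t,\cdot,\rho_t)$. Given such $\rho$, the tables $H_0,\dots,H_N$ have the same joint law in both experiments. Use the same random numbers for the remaining draws.

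If $\mathsf{Early}$ does not occur, the two runs agree as long as the real one tracks the learner. Indeed, the real pass for round $t+1\le N$ equals the trial $(j_t,f_t)$, and no truncation under $P$ changes an accurate output. Since $I\lambda>\epsilon$, tracking forces the output in round $N+I$ to have sign $f_N(1)$.

Under $P$, the value $f_N$ is used only to answer a query to $z_N$. So the probability of having the correct sign without querying $z_N$ is at most $1/2$.

Let $E$ be the event that $z_N$ is queried and $\mathsf{Early}$ does not occur. If the real run succeeds with probability above $2/3$, then

$$P(E)\ge\tfrac23-\tfrac12-3\cdot2^{-k/2}\ge\tfrac18.\tag{6}$$

**Step 6 (Under $Q$, following the chain requires many guesses).** Let $\mathcal F_i$ be generated by $H_0$, the *entire* trajectory $D$ of actions and observations, the strings $v_2,\dots,v_{i+1}$, and $f_1,\dots,f_i$. We first show:

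$$\text{under }Q\text{, given }\mathcal F_i\text{, the strings }v_{i+2},\dots,v_{N+1}\text{ are independent and uniform.}\tag{7}$$

Given $H_0$ and $\rho$, the probability of $(v,f,j,a)$ is proportional to

$$\prod_{t<N}\kappa_t(j_t\mid f_t)\big(\tfrac12+a_{t+1}u_t(j_t,f_t)\big).$$

Factor $t$ depends only on $D$, $v_{\le t+1}$ and $f_{\le t}$. By (3), its average over $f_t$ is the constant $1/(2J)$. Sum out $f_N,f_{N-1},\dots,f_{i+1}$ in this order. What remains does not involve $v_{i+2},\dots,v_{N+1}$, which proves (7).

Let $M=\lfloor N/(2L)\rfloor$ and $n_r=2Lr$. For $0\le r<M$, the *$r$-th replay* of a pass of level $t$ has the same input, but batch $l$ is answered from $H_{\min\{t,\,n_r+l\}}$. In a trial, $f_t$ is still replaced by $f$ whenever the table used is $H_t$.

Let $E_r$ be the event that, in the $r$-th replay of some pass, some batch $l$ queries a point $z_i$ with $n_r+l<i\le n_{r+1}$. The queries in batch $l$ of a replay are $\mathcal F_{n_r+l-1}$-measurable. By (7), each of them hits such a point with conditional probability at most $2^{-k}$. So $Q(E_r\mid\mathcal F_{n_r})\le q2^{-k}\le2^{-k/2}$. Since $E_r\in\mathcal F_{n_{r+1}}$,

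$$Q(E_0\cap\dots\cap E_{M-1})\le2^{-kM/2}.\tag{8}$$

We next check that $E\subseteq E_r$ for each $r<M$. On $E$, the largest chain index queried so far grows by at most one per batch and eventually reaches $N$. Take the first pass that queries an index above $n_r+L$. It has $L$ batches, so every chain index it queries is at most $n_{r+1}$.

Let $l$ be the first batch of this pass that queries an index above $n_r+l$. Such a batch exists because the pass exceeds $n_r+L$. Every earlier batch receives the same answers in the pass and in its $r$-th replay. So the replay makes the same queries in batch $l$, and $E_r$ occurs.

**Step 7 (Comparison).** By data processing, $\mathrm{KL}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$. If the real run succeeds with probability above $2/3$, then (5), (6) and (8) give

$$\frac{kM\ln2}{16}\le30(Tg^2+1)+\ln2 .$$

Hence $M+1=O(1+Tg^2/m)$. Since $M+1>N/(2L)$, we obtain $L\ge c\min\{T,m/g^2\}$. This proves the claim and part (a).

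**Proof of part (b).** Use the same learner with $\eta=1/T$. Take $\kappa_t$ uniform and $u_t\equiv0$, and keep $u'_t$. Then (3) holds, and the opponent is oblivious and does not depend on the Transformer. All biases under $P$ have magnitude at most $2\epsilon+1/T$, so (5) becomes $\mathrm{KL}(P\|Q)=O(T\epsilon^2+1)$. The other steps are unchanged. The conclusion holds for each fixed key, and therefore for a random key.

**Proof of part (c).** Take $\eta=1/10$, so that $\lambda>\epsilon$ and $I=1$. Take $\kappa_t$ uniform and $u_t(j,f)=u'_t(j,f)=\lambda f(j)$. These satisfy (3). Give $a_1$ and $a_{N+1}$ bias $0$ under both measures.

Then $P=Q$, and the actions $a_1,\dots,a_N$ are drawn from the learner. These are all the actions that the pass for round $N+1$ sees. Steps 3, 5, 6 and 7 apply with zero KL divergence and give $L\ge cT$. Keys are handled as in part (b). $\square$

**Proof of Corollary 4.1.** The lower bound is part (a). Replaying all updates from $w_1$ and applying Lemma A.1 gives depth $O(T)$. When $m/(2\epsilon-\eta)_+^2<T$, use Theorem 4.1 instead. Both Transformers have size $T^{O(1)}$, which is at most $2^{m/40}$ when $C$ is large enough. $\square$

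## D PROOF OF PROPOSITION 4.1

Let $k=\lfloor m/2\rfloor$. The first $k$ rewards form a uniform bit string $Y$, and all later rewards are zero. The learner stores $Y$, plays uniformly through round $T-k$, and then plays the bits of $Y$ as pure actions. We may assume $W\le T-2k$, since otherwise $W\ge T/2$.

Truncate the model's bias to $[-\epsilon,\epsilon]$ through round $T-k$. This changes no successful run. Let $Z$ be the last $W$ actions up to that round. Each has conditional bias at most $\epsilon$ in magnitude. So, given $Y$ and the key, the law of $Z$ has KL divergence at most $4W\epsilon^2$ from uniform. The mutual information between $Y$ and $Z$, given the key, is therefore at most $4W\epsilon^2$.

The last $k$ outputs are generated from $Z$, the key and fresh randomness. On a successful run their signs reveal $Y$. Fano's inequality gives $(\frac34k-1)\ln2\le4W\epsilon^2$. $\square$

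## E PROOF OF THEOREM 4.4 AND COROLLARY 4.2

Round $\epsilon$ down to a power of two, and put $\delta=n^{-2}$.

**Step 1 (The context algorithm).** Let $K(a\mid\tilde a)$ keep the action $\tilde a$ with probability $1-\epsilon/2$, and otherwise replace it by a uniform action from $\{1,2\}$. Let $G^K\in\mathcal G$ be the game in which both players' actions pass through $K$.

Modify each learner as follows. After seeing $a_t$, it draws $\tilde a_t$ with probability proportional to $x_{t,\tilde a}(s_t)K(a_t\mid\tilde a)$, and it updates with $(\tilde a_t,o_t)$. If all these weights vanish, it sets $\tilde a_t=a_t$. The draw can be made within total variation $\delta/T$ from $O(\log(AnT))$ random bits, by a circuit of polylogarithmic depth. Store these bits in the key, and treat them and $s_t$ as part of the observation. The context algorithm is the marked version (Appendix B) of this modified learner.

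Average over the keys. Given the past, the two actions are independent, and each is a draw from the learner's policy passed through $K$. With exact draws of $\tilde a_t$, Bayes' rule gives $\tilde a_t\sim x_t(s_t)$ and $a_t\sim K(\cdot\mid\tilde a_t)$. So the two memories evolve as in self-play of the original learners in $G^K$, up to total variation $2\delta$.

By (1), $|\mathrm{Gap}_{G^K}-\mathrm{Gap}_G|\le2\epsilon(1-\gamma)^{-2}$.

**Step 2 (Realizability).** Apply Theorem 4.2 to both modified learners, and replace the gates by circuits. This gives a pair $\theta^*$ of ordinary keyed Transformers of the stated depth. Let $\Theta_x,\Theta_y$ contain all Transformers of the same shapes and bit precision, and put $\Theta=\Theta_x\times\Theta_y$.

From either player's side, the game, the other player and all remaining key bits form an opponent who is not given that player's signs $\xi_t$. So Appendix B couples the labelled plays of $\theta^*$ and of the context algorithms, except with probability $2\delta$. Writing $x_t^*,y_t^*$ for the policies of $\theta^*$, Step 1 and (1) give

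$$\mathbb E_{\theta^*}\mathrm{Gap}_G(x^*_t,y^*_t)\le\phi(t)+O\big((\epsilon+\delta)(1-\gamma)^{-2}\big).\tag{9}$$

We may also assume that $\theta^*$ generated the training data, at a cost of $2n\delta=2/n$ in probability.

**Step 3 (Maximum likelihood).** Fix the keys. Let $P_\theta$ be the joint law of the game and the labelled trajectory under $\theta$. Its density is a product of one factor for each player and a factor free of $\theta$. So the two separate estimators together form a joint maximum likelihood estimator $\hat\theta$.

Write $\mathrm D_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\theta$ has likelihood at least that of $\theta^*$ with probability at most $\exp(-n\mathrm D_H^2(P_\theta,P_{\theta^*})/2)$. A union bound and $\mathrm{TV}\le\mathrm D_H$ show that $e=\mathrm{TV}(P_{\hat\theta},P_{\theta^*})$ satisfies

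$$\mathbb E\,e\le\sqrt{2(1+\ln|\Theta|)/n}.\tag{10}$$

**Step 4 (The gap).** Evaluating the gap of $(\hat x_t,\hat y_t)$ under $P_{\theta^*}$ instead of $P_{\hat\theta}$ changes its expectation by at most $e/(1-\gamma)$.

By the triangle inequality, the two conditional laws of the round-$t$ labels differ in total variation by at most $2e$ on average under $P_{\theta^*}$. These labels include an action at every state. So $\|\hat x_t-x_t^*\|$ and $\|\hat y_t-y_t^*\|$ each have expectation at most $2e$. Combining this with (1), (9) and (10) proves the theorem. $\square$

**Proof of Corollary 4.2.** Let $\Omega$ be the set of mixed actions whose entries are at least $\epsilon/A$, with this bound rounded down to a power of two. The max player projects

$$x_t+\frac1{\epsilon t}\Big(\frac{r_t}{x_{t,a_t}}\mathbf e_{a_t}-\epsilon x_t\Big)$$

onto $\Omega$ and rounds to a grid point of $\Omega$ within distance $T^{-2}$. The min player does the same with reward $1-r_t$. Then $m=\tilde O(A)$. Projection reduces to sorting and prefix sums, so $L_U$ is polylogarithmic and $\Sigma_U=\mathrm{poly}(m)$.

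Let $z^*$ be the saddle point, on the truncated sets, of the expected payoff minus $\frac\epsilon2\|x\|_2^2$ plus $\frac\epsilon2\|y\|_2^2$. Its gap in $G$ is $O(\epsilon)$. The regularized gradient field is $\epsilon$-strongly monotone. The update directions estimate it without bias, up to a constant vector that does not affect the projection, and have second moment $O(A^2/\epsilon)$.

Projection is nonexpansive, so $d_t=\mathbb E\|(x_t,y_t)-z^*\|_2^2$ satisfies

$$d_{t+1}\le(1-2/t)\,d_t+O\big(A^2\epsilon^{-3}t^{-2}\big).$$

Induction gives $d_t=O(A^2\epsilon^{-3}/t)$. By (1), we can take $\phi(t)=O\big(\epsilon+\sqrt{A^3\epsilon^{-3}/t}\big)$, which is $O(\epsilon)$ for $t\ge A^3/\epsilon^5$. Apply Theorem 4.4 with $n\ge\epsilon^{-2}\log|\Theta|$. $\square$
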